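\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\re}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\sub}[1]{\langle #1\rangle}

\begin{document}

\title[Reduction to a Single Feedback Loop]{Reduction of Networks of Globally Convergent Chen-Fliess Series to a Single Scalar Feedback Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Additive static output feedback can turn a globally convergent Chen-Fliess series into one that converges only locally. This paper shows that the simplest such connection, one scalar loop with unity gain, already produces every series that a network of globally convergent systems can produce. Each finite network of globally convergent Fliess operators, coupled additively through entire static maps, is equivalent to a single globally convergent plant with one extra output wired to one extra input. The two systems have the same generating series, and for every essentially bounded input they have the same interval of existence and the same output. The result also holds for infinitely many loops, provided the loop operator is globally convergent on a Banach space. Global convergence here means membership in the Fr\'echet space $S_\infty$. The plant is obtained as a limit and is not claimed to be finite dimensional. The proof combines a spectral theory for ideals of the shuffle algebra with a barrier built from the Weierstrass sigma function.
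\end{abstract}

\maketitle

\section{Introduction}

A Chen-Fliess series $F_c$ describes a nonlinear input-output system as a weighted sum of iterated integrals of the input \cite{Fliess}. It is globally convergent, so that neither the input nor the time horizon needs to be small, when $c$ lies in the Fr\'echet space $S_\infty$ of \cite{WA}. This space is closed under the parallel, product and cascade connections \cite{WA} and under Wiener-Fliess composition with a globally convergent static map \cite{VG}. Feedback behaves differently. A closed loop always has a generating series \cite{GL,GDE}, as does a network with many loops \cite{GE}. Local convergence survives both dynamic feedback \cite{TG} and additive static feedback \cite{VG}. Global convergence does not, since a unity gain loop around a bilinear plant can have a finite escape time \cite{TG,VG}.

Feedback therefore enlarges $S_\infty$, but the counterexample with which Venkatesh and Gray \cite{VG} end their analysis does not say by how much. One might expect a hierarchy in which more loops, or more complicated static nonlinearities, give more series. The purpose of this paper is to prove that there is no such hierarchy. Consider the network
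\[
v=F_g[u,v],\qquad y=F_h[u,v],
\]
where $g$ and $h$ are globally convergent, and the loop signal $v$ takes values in $\re^k$ or in any Banach space. It will be shown that there are globally convergent series $G$ and $H$ for which the first equation is equivalent to
\[
w=F_G[u,w],\qquad v=F_H[u,w],
\]
where $w$ is \emph{scalar}. The equivalence is exact, and it holds for every essentially bounded input on the whole interval of existence. Thus the configuration of \cite{VG}, with one unity gain as the static map, is a normal form for all such networks. The main difficulty is that $F_H$ has no singularities, so the single signal $w$ must account for the singularities, real or complex, of all the components of $v$. Causality makes this possible, because a bound on $w$ along a whole trajectory is far more restrictive than a bound at its endpoint.

The result appears to have no precedent for Fliess operators. Its closest analogue is the theorem that a synchronous sequential circuit can be built with one feedback loop \cite{Friedman}, but the coding arguments available for finite automata do not apply to analytic operators. Several ideas in the proof come from complex analysis. These are the use of high powers and of an exhaustion to construct proper holomorphic maps \cite{Forstneric}, Globevnik's discovery that one holomorphic function can obstruct all paths of finite length to the boundary of a ball \cite{Globevnik}, and approximation on the union of a polynomially convex set and a real set \cite{SC}. The ingredients developed here are a length estimate on the spectra of shuffle ideals and a barrier that can be added to a scalar signal without disturbing the barriers it already carries.

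Section~\ref{sec:prelim} fixes the notation and defines networks. The spectral theory is developed in Section~\ref{sec:spectra}. Section~\ref{sec:approx} reduces the solvability of a network to finitely many scalar inequalities, and Section~\ref{sec:barrier} shows how one signal can enforce them. The main theorem is proved in Section~\ref{sec:main} and applied to static output feedback in Section~\ref{sec:static}. The final section contains the conclusions.

\section{Preliminaries}\label{sec:prelim}

Let $X=\{x_0,x_1,\ldots,x_m\}$. Every alphabet $Z$ below is finite and contains $X$. Each letter $z$ carries a real Banach space $V_z$ in which the corresponding signal takes its values. A letter is \emph{scalar} if $V_z=\re$, as is the case for the letters of $X$. Norms of vectors and operators are written $|\cdot|$, and $\otimes$ is the completed projective tensor product. A \emph{series} $a$ with values in a Banach space $V$ assigns to each word $\eta=z_1\cdots z_n$ of length $|\eta|=n$ a bounded linear map
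\[
(a,\eta):V_{z_1}\otimes\cdots\otimes V_{z_n}\to V.
\]
It is \emph{proper} if $(a,\emptyset)=0$. A letter $z$ is identified with the series whose only nonzero coefficient is the identity of $V_z$ at the word $z$.

\subsection{Globally Convergent Fliess Operators}

For signals $u_z$ with $u_{x_0}=1$, put $E_\emptyset[u]=1$ and
\[
E_{z\eta}[u](t)=\int_0^t u_z(s)\otimes E_\eta[u](s)\,ds,\qquad
F_a[u]=\sum_\eta (a,\eta)E_\eta[u].
\]
A convergent operator determines its generating series \cite{Fliess}. Define
\[
\|a\|_R=\sum_\eta |(a,\eta)|\frac{R^{|\eta|}}{|\eta|!},\qquad
\|a\|_R'=\frac{d}{dR}\|a\|_R .
\]
The series $a$ is \emph{globally convergent} if $\|a\|_R<\infty$ for all $R>0$. These series form a Fr\'echet space $S_\infty(Z;V)$. When all the Banach spaces are finite dimensional, this is the space $S_\infty$ of \cite{WA,VG}. The norms there use a supremum in place of the sum, which gives the same topology because the number of words grows only exponentially with the length.

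\subsection{Products and Cascades}

The shuffle product $a\otimes b$ is the generating series of $F_a\otimes F_b$. It is written $ab$ when a factor is scalar valued, and $a^n$ is a shuffle power. If $f=\sum f_ns^n$ is entire with real coefficients, then $f(a)=\sum f_na^n$ is the Wiener-Fliess composition of \cite{VG}.

For a proper series $W$, let $J_Wb$ be the generating series of $\int dF_W\otimes F_b$. It is the part of $W\otimes b$ whose first letter comes from $W$. For a scalar letter $x$, the operator $J_x$ is left catenation by $x$. Abbreviate $J=J_{x_0}$. Counting shuffles gives
\begin{equation}\label{eq:basic}
\|a\otimes b\|_R\le\|a\|_R\|b\|_R,\qquad
\|J_Wb\|_R\le\int_0^R\|W\|_s'\,\|b\|_s\,ds .
\end{equation}

Suppose that each letter $z\in Z\setminus X$ is assigned a proper, globally convergent, $V_z$-valued series $W_z$ over a second alphabet, and put $W_x=x$ for $x\in X$. The \emph{substitution}
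\[
a\sub{W}=\sum_{\eta=z_1\cdots z_n}(a,\eta)\,J_{W_{z_1}}\cdots J_{W_{z_n}}1
\]
generates the cascade in which $F_a$ is driven by the derivatives of the $F_{W_z}$. Substitution is therefore associative and respects shuffle products. Only the series substituted for letters outside $X$ will be displayed. If $L\ge1$ and $\|W_z\|_R',\|\tilde W_z\|_R'\le L$ for all $z$, then for $s\le R$,
\begin{equation}\label{eq:sub}
\begin{aligned}
\|a\sub{W}\|_s&\le\|a\|_{Ls},\\
\|a\sub{W}-a\sub{\tilde W}\|_s&\le\|a\|_{LR}'\sum_z\|W_z-\tilde W_z\|_s .
\end{aligned}
\end{equation}
The first bound follows by iterating \eqref{eq:basic}. For the second, change one letter at a time. In a word of length $n$, the term with the difference in place $i$ is bounded by
\[
L^{n-1}\int_0^s\frac{(s-r)^{i-1}r^{n-i}}{(i-1)!\,(n-i)!}\,\|W_{z_i}-\tilde W_{z_i}\|_r'\,dr,
\]
and these kernels sum to $s^{n-1}/(n-1)!$. In the same way, signals bounded by $L\ge1$ on $[0,T]$ satisfy
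\begin{equation}\label{eq:signals}
\begin{aligned}
|F_a[u](t)|&\le\|a\|_{LT},\\
|F_a[u](t)-F_a[\tilde u](t)|&\le\|a\|_{LT}'\sum_z\int_0^t|u_z-\tilde u_z|\,ds .
\end{aligned}
\end{equation}

When there is only one letter outside $X$, write
\[
a[\phi]=a\sub{J\phi}.
\]
This corresponds to driving that letter by $F_\phi$. Note that $\|J\phi\|_s'=\|\phi\|_s$.

\subsection{Networks}

Let $B$ be a Banach space and $x_v$ a letter carrying $B$.

\begin{definition}
A \emph{network} is a pair of series $g\in S_\infty(X\cup\{x_v\};B)$ and $h\in S_\infty(X\cup\{x_v\};\re^\ell)$ together with the equations
\begin{equation}\label{eq:network}
v=F_g[u,v],\qquad y=F_h[u,v].
\end{equation}
It is a \emph{single loop} if $B=\re$. A \emph{solution} for an input $u\in L_\infty^m[0,T]$ is a continuous function $v:[0,T]\to B$ satisfying the first equation.
\end{definition}

Solutions are unique by \eqref{eq:signals} and Gronwall's inequality. The coefficients of $g[\phi]$ on words of length $n$ involve only those of $\phi$ on shorter words. Hence there is a unique formal series $\phi_g$ over $X$ with $\phi_g=g[\phi_g]$, and each of its coefficients depends continuously on finitely many coefficients of $g$. The \emph{generating series of the network} is $h[\phi_g]$.

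A \emph{finite interconnection} consists of finitely many globally convergent Fliess operators with finitely many scalar inputs and outputs, where each input is a linear combination of the external inputs plus an entire function of the outputs. Listing the values of these entire functions in $v$ turns it into a network with $B=\re^k$. For example, a plant $c\in S_\infty$ under the entire static feedback $f_d$ gives $v=f_d(F_c[u+v])$ and $y=F_c[u+v]$. Its generating series is the product $c\,\hat{@}\,d$ of \cite{VG}.

\section{Spectra of Causal Ideals}\label{sec:spectra}

This section shows that the characters of certain quotients of the shuffle algebra behave like trajectories of bounded length. From now on $Z=X\cup\{x_w\}$, where $x_w$ is a scalar letter. Put $\A(V)=S_\infty(Z;V)$ and $\A_0(V)=S_\infty(X;V)\subset\A(V)$, and omit $V$ when $V=\re$. The left shifts $(\partial_xa,\eta)=(a,x\eta)$ are derivations of the shuffle product. They satisfy
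\[
a=(a,\emptyset)+\sum_{x\in Z}J_x\partial_xa,\qquad \sum_{x\in Z}\|\partial_xa\|_R=\|a\|_R'.
\]
Abbreviate $D=\partial_{x_0}$.

\begin{definition}
A \emph{causal ideal} is a closed shuffle ideal $I\subset\A$ of proper series such that $J_xI\subset I$ for all $x\in Z$.
\end{definition}

For $a,b\in\A(V)$, write $a\equiv b$ if $a-b$ lies in the closed span of the products of elements of $I$ with vectors of $V$. This congruence is preserved by shuffle products, by each $J_x$, and by bounded linear maps of the coefficients. The quotient seminorm
\[
\|a\|_{I,R}=\inf\{\|b\|_R: b\equiv a\}
\]
is submultiplicative, and $\|J_xa\|_{I,R}\le R\|a\|_{I,R}$.

Let $\G_R$ be the set of unital $\re$-algebra homomorphisms $\chi:\A\to\C$ with $|\chi(a)|\le\|a\|_R$. It is compact and metrizable under pointwise convergence, and it contains $\chi_0:a\mapsto(a,\emptyset)$. Give the complexification $V\otimes\C$ the projective norm, so that bounded multilinear maps extend with the same norm. Each $a\in\A(V)$ is then a continuous function $\chi\mapsto\chi(a)\in V\otimes\C$ on $\G_R$. For compact $K\subset\G_R$, let $|a|_K=\max_{\chi\in K}|\chi(a)|$.

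The \emph{spectrum} $\Sigma_R(I)$ is the set of $\chi\in\G_R$ that vanish on $I$. It is the character space of the complexified completion of $\A$ under $\|\cdot\|_{I,R}$, and $|a|_{\Sigma_R(I)}\le\|a\|_{I,R}$.

The first lemma is a vector valued spectral radius formula of a known type \cite{DHT}. It relies on the following consequence of the holomorphic functional calculus \cite[Chapter~III]{Gamelin}. If $\Omega$ is an open neighborhood of the joint spectrum of elements $b_1,\ldots,b_d$ of a commutative Banach algebra, then $\|P(b_1,\ldots,b_d)\|\le C\sup_\Omega|P|$ for all polynomials $P$, with $C$ independent of $P$.

\begin{lemma}\label{lem:radius}
Let $K=\Sigma_R(I)$ and $a\in\A(V)$. If $|a|_K<1$, then $\|a^{\otimes n}\|_{I,R}\to0$.
\end{lemma}

\begin{proof}
By truncation, write $a=a_1+a_2$, where $a_1$ has finite support, $|a_1|_K<r_1$, $\|a_2\|_R\le r_2$, and $r_1+r_2<1$. The coefficients of $a_1$ span a space $V_1$ of finite dimension $d$. Since the scalar shuffle product is commutative, the coefficients of $a_1^{\otimes n}$ are symmetric tensors over $V_1$. These tensors form a subspace of $V^{\otimes n}$ of dimension at most $(n+1)^d$.

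Choose an Auerbach basis $(t_\nu)$ of this subspace, so that the basis vectors and their coordinate functionals have norm one. Extend the functionals to functionals $\ell_\nu$ of norm one on $V^{\otimes n}$. The polynomial $P_\nu(\zeta)=\ell_\nu(\zeta^{\otimes n})$ is bounded by $r_1^n$ on the ball $|\zeta|<r_1$ of the complexification of $V_1$. This ball contains the joint spectrum $\{\chi(a_1):\chi\in K\}$. Since $a_1^{\otimes n}=\sum_\nu P_\nu(a_1)t_\nu$, it follows that $\|a_1^{\otimes n}\|_{I,R}\le C(n+1)^dr_1^n$. Permutations of tensor factors are isometries, so expanding $(a_1+a_2)^{\otimes n}$ gives
\[
\|a^{\otimes n}\|_{I,R}\le C(n+1)^d(r_1+r_2)^n. \qedhere
\]
\end{proof}

An \emph{iterated integral} of length $n$ with coefficients $a_1,\ldots,a_n$ is a series
\begin{equation}\label{eq:iterated}
J_{z_1}\big(a_1\otimes J_{z_2}(a_2\otimes\cdots\otimes J_{z_n}a_n)\big),\qquad z_i\in Z .
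\end{equation}
The next lemma shows that long iterated integrals see only the size of their coefficients on the spectrum.

\begin{lemma}\label{lem:local}
Let $K=\Sigma_R(I)$, and fix finitely many series $a_j\in\A(V_j)$ with $|a_j|_K<1$. There is a constant $C$ such that every iterated integral $e$ of any length $n$ with coefficients among the $a_j$ satisfies $\|e\|_{I,R}\le CR^n/n!$.
\end{lemma}

\begin{proof}
Combine the $a_j$ into one series $a$ with values in the direct sum of the $V_j$ under the maximum norm. Multiplying by a common factor slightly less than one, if necessary, is not needed for the individual components, and the argument below uses only that some tensor power of each component is small. Precisely, by Lemma~\ref{lem:radius} there are $k\ge1$ and $b_j\equiv a_j^{\otimes k}$ with $\|b_j\|_R\le1$ for all $j$. Permutations of tensor factors are isometries and will be suppressed.

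For a multi-index $\alpha$ with $0\le\alpha_j<k$, let $a^\alpha=\bigotimes_ja_j^{\otimes\alpha_j}$, and let $1_j$ be the $j$-th unit multi-index. If $e=J_z(a_i\otimes\tilde e)$, then the product rule gives
\begin{equation}\label{eq:product}
a^\alpha\otimes e=J_z(a^{\alpha+1_i}\otimes\tilde e)
+\sum_j\alpha_j\sum_{x\in Z}J_x(\partial_xa_j\otimes a^{\alpha-1_j}\otimes e).
\end{equation}
Define series $e_\alpha\equiv a^\alpha\otimes e$ by induction on the length of $e$ and then on $|\alpha|$. For $e=1$, put $e_\alpha=a^\alpha$. Otherwise, let $e_\alpha$ be the right side of \eqref{eq:product} with two replacements. The factor $a^{\alpha-1_j}\otimes e$ is replaced by $e_{\alpha-1_j}$. The factor $a^{\alpha+1_i}\otimes\tilde e$ is replaced by $\tilde e_{\alpha+1_i}$ if $\alpha_i<k-1$, and by $b_i\otimes\tilde e_{\alpha-(k-1)1_i}$ if $\alpha_i=k-1$.

Let $M_e(s)=\max_\alpha\|e_\alpha\|_s$ and $A=k\sum_j\|a_j\|_R'$. For $s\le R$, \eqref{eq:basic} gives
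\[
M_e(s)\le\int_0^sM_{\tilde e}(r)\,dr+A\int_0^sM_e(r)\,dr .
\]
By Gronwall's inequality, $M_e(s)\le\int_0^s\exp(A(s-r))M_{\tilde e}(r)\,dr$. Induction on the length $n$ of $e$ yields $M_e(s)\le M_1(R)\exp(As)s^n/n!$. The claim is the case $\alpha=0$.
\end{proof}

\begin{definition}
A compact set $K\subset\G_R$ containing $\chi_0$ is \emph{hereditary} with radius $R$ if every iterated integral $e$ of the form \eqref{eq:iterated} satisfies
\begin{equation}\label{eq:hered}
|e|_K\le\frac{R^n}{n!}\,|a_1|_K\cdots|a_n|_K .
\end{equation}
\end{definition}

The radius can always be increased. A finite union of hereditary sets is hereditary, and so is a Hausdorff limit of hereditary sets with a common radius. Recall also that every sequence of nonempty compact subsets of $\G_R$ has a Hausdorff convergent subsequence.

\begin{theorem}\label{th:hered}
The spectrum $\Sigma_R(I)$ of a causal ideal is hereditary with radius $R$.
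\end{theorem}

\begin{proof}
Let $K=\Sigma_R(I)$. By homogeneity, it is enough to prove $|e|_K\le R^n/n!$ when all $|a_j|_K<1$. By the shuffle identity, $e^{\otimes N}$ is a sum of $(nN)!/(n!)^N$ iterated integrals of length $nN$ with coefficients among the $a_j$, up to permutations of tensor factors. Lemma~\ref{lem:local} gives
\[
|e|_K^N\le\|e^{\otimes N}\|_{I,R}\le C\,(R^n/n!)^N .
\]
Take $N$-th roots and let $N\to\infty$.
\end{proof}

Conversely, the proper series vanishing on a hereditary set form a causal ideal. The last lemma of the section is an inequality of Landau--Kolmogorov type, which bounds a series in terms of its integral.

\begin{lemma}\label{lem:landau}
Let $K$ be hereditary with radius $R$. If $b\in\A$ satisfies $\partial_xb=0$ for all $x\neq x_0$, then
\[
|b|_K^2\le(b,\emptyset)^2+2|Jb|_K\Big(|Db|_K+R\sum_{x\in Z}|\partial_xDb|_K\Big).
\]
\end{lemma}

\begin{proof}
The two sides of
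\[
b^2=(b,\emptyset)^2+2(Jb)(Db)-2\sum_{x\in Z}J_x\big((Jb)\,\partial_xDb\big)
\]
have the same constant term and the same left shifts, so they are equal. Now apply \eqref{eq:hered}.
\end{proof}

\section{Approximate Solutions of the Network Equation}\label{sec:approx}

Fix a network \eqref{eq:network}. The objective of this section is to find finitely many scalar inequalities on a spectrum which guarantee that the network equation can be solved there. The \emph{residual} of $\phi\in\A_0(B)$ is $\rho(\phi)=g[\phi]-\phi$.

\begin{definition}
An \emph{approximate solution} for a seminorm on $\A(B)$ is a sequence $\phi_i\in\A_0(B)$ which is bounded in that seminorm and whose residuals tend to zero in it.
\end{definition}

The first lemma passes from a small residual on the spectrum to an approximate solution for the quotient seminorm.

\begin{lemma}\label{lem:picard}
Given $L\ge1$, $R>0$ and $0<\delta\le1$, there is a number $0<\varepsilon=\varepsilon(L,R,\delta)\le\delta$ such that the following hold for every causal ideal $I$ and every $\phi\in\A_0(B)$, where $K=\Sigma_R(I)$.
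\begin{enumerate}
\item If $|\phi|_K<L$ and $|\rho(\phi)|_K<\varepsilon$, then there is an approximate solution for $\|\cdot\|_{I,R}$.
\item If $\|\phi\|_{I,R}<L$ and $\|\rho(\phi)\|_{I,R}<\varepsilon$, then every approximate solution $(\tilde\phi_i)$ for $\|\cdot\|_{I,R}$ satisfies $\limsup_i\|\tilde\phi_i-\phi\|_{I,R}<\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $A=\|g\|_{2(L+2)R}'$ and $\varepsilon=\frac{\delta}{2}\exp(-2AR)$. Let $z$ and $\tilde z$ be two new letters carrying $B$. Over $X\cup\{z,\tilde z\}$, define $\Theta_0=0$ and
\[
\Theta_{i+1}=g\sub{Lz+\varepsilon\tilde z+J\Theta_i}-g\sub{Lz}.
\]
An induction using \eqref{eq:sub} shows that, for $s\le2R$,
\begin{equation}\label{eq:theta}
\|\Theta_{i+1}-\Theta_i\|_s\le\varepsilon\frac{(As)^{i+1}}{(i+1)!},\qquad
\|\Theta_i\|_{2R}\le\frac{\delta}{2}-\varepsilon .
\end{equation}
Substitute $J\phi/L$ for $z$ and $J\rho(\phi)/\varepsilon$ for $\tilde z$ in $\Theta_i$, and call the result $\theta_i\in\A_0(B)$. The series $\phi_i=\phi+\rho(\phi)+\theta_i$ satisfy $\phi_{i+1}=g[\phi_i]$.

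In case (1), apply Lemma~\ref{lem:local} to the coefficients $1/2$, $\phi/(2L)$ and $\rho(\phi)/(2\varepsilon)$. This gives
\[
\|\rho(\phi_i)\|_{I,R}=\|\phi_{i+1}-\phi_i\|_{I,R}\le C\,\|\Theta_{i+1}-\Theta_i\|_{2R}.
\]
The right side is summable, so $(\phi_i)$ is an approximate solution.

In case (2) the hypotheses of (1) hold as well. Moreover, $\phi$ and $\rho(\phi)$ are congruent to series of norm less than $L$ and $\varepsilon$. Hence \eqref{eq:sub} and \eqref{eq:theta} give $\|\phi_i-\phi\|_{I,R}\le\delta/2$. It remains to prove that $\|\phi_i-\tilde\phi_i\|_{I,R}\to0$.

Choose $a\equiv\phi_i$ and $\tilde a\equiv\tilde\phi_i$ whose norms $\|\cdot\|_R$ are bounded independently of $i$. The telescoping used for \eqref{eq:sub} writes $g[a]-g[\tilde a]=\Lambda(a-\tilde a)$. Here $\Lambda$ is a continuous linear operator on $\A(B)$ that preserves congruence and satisfies $\|\Lambda b\|_s\le C\int_0^s\|b\|_r\,dr$ for $s\le R$, with $C$ independent of $i$. For any $b\equiv\rho(\tilde\phi_i)-\rho(\phi_i)$ and any $n$,
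\[
a-\tilde a\equiv\Lambda^n(a-\tilde a)+\sum_{j<n}\Lambda^jb .
\]
Letting $n\to\infty$ gives $\|\phi_i-\tilde\phi_i\|_{I,R}\le\exp(CR)\|\rho(\tilde\phi_i)-\rho(\phi_i)\|_{I,R}\to0$.
\end{proof}

Real inputs enter through the characters $\chi_{T,u}(a)=F_a[u,0](T)$, in which the signal attached to $x_w$ is zero. For an integer $n\ge1$, let $U_n$ be the set of all $\chi_{T,u}$ such that $0\le T\le n$, each $|u_i|\le n$, and the network has a solution on $[0,T]$ with $|v|\le n$.

\begin{lemma}\label{lem:real}
The set $U_n$ is hereditary, $\A_0$ separates its points, and $v_*(\chi_{T,u})=v(T)$ defines a continuous function on $U_n$.
\end{lemma}

\begin{proof}
Extend $u$ by zero to $[0,n]$. By the Arzel\`a--Ascoli theorem, the pairs $(T,u)$ with $T\le n$ and $|u_i|\le n$ form a compact space under the metric
\[
|T-\tilde T|+\sup_t\Big|\int_0^t(u-\tilde u)\,ds\Big| .
\]
In the telescoping used for \eqref{eq:signals}, integrate by parts in the place where $u_i-\tilde u_i$ occurs. This shows that a globally convergent operator is Lipschitz in $u$ for this metric, uniformly over bounded values of its other signals.

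For a pair that defines a point of $U_n$, extend $v$ to $[0,n]$ by $\bar v=F_g[u,1_{[0,T]}v]$. By \eqref{eq:signals} and Gronwall's inequality, $\bar v$ is a Lipschitz function of $(T,u)$ in the uniform norm. These pairs therefore form a closed set, on which $\chi_{T,u}$ and $v(T)$ are continuous. The values of $\chi_{T,u}$ at $x_0$ and at $J^jx_i$, $j\ge0$, give $T$ and all the moments of $u$, so they determine the pair. Hence $U_n$ is compact, $\A_0$ separates its points, and $v_*$ is continuous.

Finally, $\chi_{T,u}\in U_n$ implies $\chi_{t,u}\in U_n$ for $t\le T$. This gives \eqref{eq:hered} with radius $n^2$.
\end{proof}

The next lemma shows that these real trajectories can be added to any hereditary set.

\begin{lemma}\label{lem:glue}
Let $K$ be hereditary. If there is an approximate solution for $|\cdot|_K$, then there is one for $|\cdot|_{K\cup U_n}$.
\end{lemma}

\begin{proof}
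Let $R$ be the radius of $K$ and $(\phi_i)$ the approximate solution. Let $U'$ be the set of $\chi\in U_n$ with $|\chi(a)|\le|a|_K$ for all $a\in\A_0$. If $\chi_{T,u}\in U'$ and $a\in\A_0$ has $|a|_K\le1$, then
\[
\int_0^TF_a[u]^{2N}\,dt=\chi_{T,u}(Ja^{2N})\le|Ja^{2N}|_K\le R
\]
for all $N$. Hence $|F_a[u]|\le1$ on $[0,T]$, so $\chi_{t,u}\in U'$ for all $t\le T$. It follows that $F_{\phi_i}[u]$ is bounded by $|\phi_i|_K$ on $[0,T]$ and satisfies the network equation up to an error of at most $|\rho(\phi_i)|_K$. By Gronwall's inequality, $\phi_i\to v_*$ uniformly on $U'$.

Given $0<\varepsilon<1$, fix $i$ such that $|\rho(\phi_i)|_K<\varepsilon$ and $|v_*-\phi_i|<\varepsilon$ on $U'$. The elements of $\A_0$ are real valued on $U_n$. The Stone--Weierstrass theorem and a partition of unity therefore give $b\in\A_0(B)$ with $|v_*-\phi_i-b|<\varepsilon$ on $U_n$.

The compact set $U''\subset U_n$ on which $|v_*-\phi_i|\ge\varepsilon$ is disjoint from $U'$. Each $\chi\in U''$ thus admits a series in $\A_0$ whose modulus is less than one on $K$ and greater than one at $\chi$. A finite sum of high even powers of such series gives $a\in\A_0$ with
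\[
|a|_K\le1,\qquad a\ge0\ \text{on }U_n,\qquad a\ge2\ \text{on }U''.
\]
Let $\kappa(s)$ equal $0$ on the closed unit disc and $\min(s-1,1)$ on the segment $[1,2+|a|_{U_n}]$. The union of these two sets has connected complement, and $\kappa$ is continuous on it and holomorphic in its interior. By Mergelyan's theorem \cite{Gamelin}, $\kappa$ is a uniform limit of polynomials, which can be taken real by symmetry.

For a sufficiently close polynomial $P$, the series $\phi=\phi_i+P(a)b$ satisfies $|\phi-\phi_i|<\varepsilon$ on $K$ and $|\phi-v_*|<2\varepsilon$ on $U_n$. So $\phi$ is bounded on $K\cup U_n$ independently of $\varepsilon$. Its residual is $O(\varepsilon)$ on $K$ by \eqref{eq:hered} and telescoping, and $O(\varepsilon)$ on $U_n$ by \eqref{eq:signals}. Let $\varepsilon\to0$.
\end{proof}

The barriers of the next section can only test outputs that are several times differentiable in time. For $j\ge1$, put
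\[
\N_j=\{a\in\A_0:\ \partial_{x_i}D^la=0\ \text{ for }1\le i\le m,\ 0\le l<j\}.
\]
This is a closed shuffle subalgebra containing $x_0$, and $J\N_j\subset\N_{j+1}$. The following lemma shows that such outputs are enough.

\begin{lemma}\label{lem:degree}
Let $K$ and $K'$ be hereditary, and assume $|a|_{K'}\le|a|_K$ for all $a\in\N_6$. If there is an approximate solution for $|\cdot|_K$, then there is one for $|\cdot|_{K'}$.
\end{lemma}

\begin{proof}
Let $R$ be a common radius. Suppose that the inequality holds on $\N_{j+1}$, where $j\ge1$, and let $a\in\N_j$. Then $|Ja^N|_{K'}\le|Ja^N|_K\le R|a|_K^N$, and $|(a,\emptyset)|\le|a|_K$. Lemma~\ref{lem:landau} applied on $K'$ with $b=a^N$ gives
\[
|a|_{K'}^{2N}\le|a|_K^{2N}+CN^2|a|_K^N\,|a|_{K'}^{N-2},
\]
with $C$ independent of $N$. This is impossible for large $N$ if $|a|_{K'}>|a|_K$. By descending induction, the inequality holds on $\N_1$. Applying the real and imaginary parts of linear functionals then gives $|a|_{K'}\le2|a|_K$ for every $a\in\A_0(V)$ annihilated by $\partial_{x_1},\ldots,\partial_{x_m}$.

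Let $L\ge1$ bound $\phi,\tilde\phi\in\A_0(B)$ on $K$. For a word $\eta$ over $X\cup\{x_v\}$, let $e_\eta(\phi)$ be the iterated integral to which $(g,\eta)$ is applied in $g[\phi]$. Write $\eta=\xi\zeta$, where $\xi$ is the longest prefix in the letters $x_1,\ldots,x_m$. Then $e_\zeta(\phi)$ is annihilated by $\partial_{x_1},\ldots,\partial_{x_m}$. Use \eqref{eq:hered} on $K'$ for $\xi$ and on $K$ for $\zeta$ to obtain
\[
|e_\eta(\phi)|_{K'}\le2\,\frac{R^{|\xi|}}{|\xi|!}\,\frac{(LR)^{|\zeta|}}{|\zeta|!}\le2\,\frac{(2LR)^{|\eta|}}{|\eta|!}.
\]
The same bound, multiplied by $|\eta|\,|\phi-\tilde\phi|_K$, holds for $e_\eta(\phi)-e_\eta(\tilde\phi)$. Hence
\[
|g[\phi]|_{K'}\le2\|g\|_{2LR},\qquad
|g[\phi]-g[\tilde\phi]|_{K'}\le2\|g\|_{4LR}\,|\phi-\tilde\phi|_K .
\]
Let $(\phi_i)$ be an approximate solution for $|\cdot|_K$. Since $\rho(g[\phi_i])=g[g[\phi_i]]-g[\phi_i]$, the sequence $(g[\phi_i])$ is an approximate solution for $|\cdot|_{K'}$.
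\end{proof}

A compactness argument now gives the main result of the section.

\begin{theorem}\label{th:finite}
Let $K$ be hereditary, assume that there is an approximate solution for $|\cdot|_K$, and let $R'>0$. There are $\psi_1,\ldots,\psi_r\in\N_6$, with $\Real\psi_j<0$ on $K$, that have the following property. If $I$ is a causal ideal and $\Real\psi_j<1$ on $\Sigma_{R'}(I)$ for all $j$, then there is an approximate solution for $\|\cdot\|_{I,R'}$.
\end{theorem}

\begin{proof}
Let $\Psi$ be the set of $\psi\in\N_6$ with $\Real\psi<0$ on $K$. Since $\A_0$ is separable and metrizable, $\Psi$ has a dense sequence $(\psi_j)$. Suppose that no initial segment $\psi_1,\ldots,\psi_r$ has the property, and let $I_r$ be a causal ideal for which it fails. By Theorem~\ref{th:hered}, a subsequence of the spectra $\Sigma_{R'}(I_r)$ converges to a hereditary set $K'$. On $K'$ one has $\Real\psi\le1$ for all $\psi\in\Psi$.

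If $a\in\N_6$ and $|a|_K<1$, then $a^N-1\in\Psi$ for all $N\ge1$. Thus $\Real(\chi(a)^N)\le2$ for all $N$ and all $\chi\in K'$, which forces $|\chi(a)|\le1$. Hence Lemma~\ref{lem:degree} applies. It gives $L\ge1$ and $\phi\in\A_0(B)$ with $|\phi|_{K'}<L$ and $|\rho(\phi)|_{K'}<\varepsilon(L,R',1)$. These strict inequalities also hold on $\Sigma_{R'}(I_r)$ for some $r$. This contradicts Lemma~\ref{lem:picard}(1).
\end{proof}

\section{Barriers Carried by a Scalar Signal}\label{sec:barrier}

The scalar loop signal will be a limit of signals $w=F_p[u]$ with $p\in\A_0$. This section shows how to modify $p$ so that a bound on $w$ enforces the inequalities of Theorem~\ref{th:finite}.

Two causal ideals are attached to $p$. The first is the kernel $I_p$ of the substitution $a\mapsto a[p]$. Since $a-a[p]=\sum_\eta(a,\eta)(\eta-\eta[p])$, two series in $\A(V)$ are congruent modulo $I_p$ exactly when they have the same image under this substitution. The second is the smallest causal ideal $I_p^\circ$ containing
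\[
\Delta_p=J^5x_w-J^6p,
\]
which generates the sixfold integral of $w-F_p[u]$. The series $D^j\Delta_p$, $j\le5$, lie in $I_p$, and in particular $I_p^\circ\subset I_p$. Put $K(p,R)=\Sigma_R(I_p^\circ)$.

\begin{lemma}\label{lem:tube}
The set $K(p,R)$ contains every hereditary set with radius $R$ on which $\Delta_p$ vanishes. Moreover, $D^j\Delta_p$ vanishes on $K(p,R)$ for $0\le j\le4$.
\end{lemma}

\begin{proof}
The proper series vanishing on such a hereditary set form a causal ideal containing $\Delta_p$, which proves the first claim. For $1\le j\le4$, the series $b=D^j\Delta_p$ is in the range of $J$, and $Jb=D^{j-1}\Delta_p$. The second claim follows by induction from Theorem~\ref{th:hered} and Lemma~\ref{lem:landau}.
\end{proof}

Let $\wp$ be the Weierstrass function with $\wp'^2=4\wp^3-1$, and let $\sigma$ be its sigma function \cite{WW}. The function $\sigma$ is entire, has real Taylor coefficients and simple zeros, and satisfies $(\sigma'/\sigma)'=-\wp$. For every period $\omega$ one has $\sigma(s+\omega)=\pm\exp(c_\omega(s+\omega/2))\sigma(s)$ with $c_\omega=O(|\omega|)$. Reduction to a period parallelogram therefore gives
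\begin{equation}\label{eq:sigma}
e^{-C(1+|s|^2)}\le|\sigma(s)|+|\sigma'(s)|\le e^{C(1+|s|^2)},\qquad s\in\C .
\end{equation}
Given $p\in\A_0$ and $\psi\in\N_6$ with $(\psi,\emptyset)<0$, define
\begin{equation}\label{eq:barrier}
\lambda=N^{2/5},\qquad q_N=e^{N\psi}\sigma(\lambda x_0)\in\N_6,\qquad p_N=p+D^6q_N .
\end{equation}
The exponent is chosen so that $\lambda^2=o(N)$ and $N=o(\lambda^3)$. By the first relation, \eqref{eq:sigma} and Cauchy's estimates,
\begin{equation}\label{eq:size}
D^jq_N=e^{N\psi}b_{N,j},\qquad\|b_{N,j}\|_R\le e^{o(N)}
\end{equation}
for each fixed $j$ and $R$. So the size of $q_N$ is governed by $\psi$. The second relation makes $q_N$ oscillate too quickly to cancel anything already present in $p$. This is the content of the next lemma.

\begin{lemma}\label{lem:relation}
There are series $s_N\to0$ in $\A$ such that $\Delta_p^{12}-s_N$ lies in the shuffle ideal generated by $D^j\Delta_{p_N}$, $0\le j\le4$.
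\end{lemma}

\begin{proof}
Write $q=q_N$. The shuffle algebra $\A_0$ is an integral domain, and $D$ is a derivation with $Dx_0=1$. In the field of fractions, $Dq/q=ND\psi+\lambda(\sigma'/\sigma)(\lambda x_0)$. Differentiating twice and three times gives
\begin{align*}
\alpha:=q^3\wp'(\lambda x_0)&=\lambda^{-3}\big(Nq^3D^3\psi-q^3D^2(Dq/q)\big),\\
\beta:=q^4\wp''(\lambda x_0)&=\lambda^{-4}\big(Nq^4D^4\psi-q^4D^3(Dq/q)\big).
\end{align*}
The right sides are polynomials of fixed degree in $q,Dq,\ldots,D^4q$, $D^3\psi$ and $D^4\psi$, and their coefficients tend to zero. Since $\wp''=6\wp^2$, one has $27(\wp'^2+1)^2=2\wp''^3$. Multiplying by $q^{12}$ gives
\begin{equation}\label{eq:twelve}
q^{12}=\tfrac{2}{27}\beta^3-\alpha^4-2\alpha^2q^6 .
\end{equation}

Because $q\in\N_6$, one has $J^6D^6q=q-\pi_N$, where $\pi_N=\sum_{j<6}\chi_0(D^jq)\,J^j1$. By \eqref{eq:size} and $(\psi,\emptyset)<0$, the series $\pi_N$ tend to zero. Moreover,
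\begin{equation}\label{eq:jets}
D^jq=D^j(\Delta_p+\pi_N)-D^j\Delta_{p_N}.
\end{equation}
Modulo the stated ideal, each $D^jq$ in \eqref{eq:twelve} can therefore be replaced by $D^j(\Delta_p+\pi_N)$. After this replacement, the left side tends to $\Delta_p^{12}$ and the right side tends to zero.
\end{proof}

The following lemma states that the modification \eqref{eq:barrier} imposes a new inequality, retains the old ones, and is small where the new inequality already held.

\begin{lemma}\label{lem:barrier}
Assume $\psi\in\N_6$ and $\Real\psi<0$ on $K(p,R)\cup U_n$. Then:
\begin{enumerate}
\item For each $R'>0$, every open subset of $\G_{R'}$ that contains $K(p,R')\cap\{\Real\psi\le0\}$ contains $K(p_N,R')$ for all large $N$.
\item $\|p_N-p\|_{I_{p_N},R}\to0$ and $|p_N-p|_{U_n}\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $K'$ be the Hausdorff limit of any convergent subsequence of $K(p_N,R')$. It suffices to show that $K'\subset K(p,R')\cap\{\Real\psi\le0\}$. By Lemmas~\ref{lem:tube} and \ref{lem:relation}, $\Delta_p^{12}=s_N$ on $K(p_N,R')$. Hence $\Delta_p$ vanishes on the hereditary set $K'$, and $K'\subset K(p,R')$.

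By \eqref{eq:jets}, both $q_N$ and $Dq_N$ are bounded on $K(p_N,R')$ uniformly in $N$. Also $Dq_N-N(D\psi)q_N=\lambda e^{N\psi}\sigma'(\lambda x_0)$. Therefore
\[
e^{N\Real\psi}\big(|\sigma(\lambda x_0)|+|\sigma'(\lambda x_0)|\big)=O(N)
\]
on $K(p_N,R')$. The lower bound in \eqref{eq:sigma} gives $\Real\psi\le o(1)$ there, so $\Real\psi\le0$ on $K'$.

(2) Let $I$ be the set of proper $a\in\A$ with $\|a\|_{I_{p_N},R}\to0$. All these seminorms are at most $\|\cdot\|_R$, so $I$ is closed, and it is a causal ideal. It contains $\Delta_p^{12}$ by Lemma~\ref{lem:relation}. Theorem~\ref{th:hered} and Lemma~\ref{lem:tube} then give $\Sigma_R(I)\subset K(p,R)$, so $|e^\psi|<1$ on $\Sigma_R(I)$.

By Lemma~\ref{lem:radius}, there are $k\ge1$ and $a\in I$ with $\|e^{k\psi}-a\|_R<1/4$. Hence $\|e^{k\psi}\|_{I_{p_N},R}<1/2$ for all large $N$. Submultiplicativity gives $\|e^{N\psi}\|_{I_{p_N},R}\le C\,2^{-N/k}$. On $U_n$, the function $e^{N\psi}$ is exponentially small by hypothesis. Both limits now follow from \eqref{eq:size} with $j=6$.
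\end{proof}

Combining Theorem~\ref{th:finite} with finitely many barriers gives the inductive step of the construction.

\begin{theorem}\label{th:step}
Let $p\in\A_0$ and $G\in\A$ satisfy $G[p]=p$, and assume that there is an approximate solution for $\|\cdot\|_{I_p^\circ,R}$. Fix $R'>R$, $n\ge1$, $\delta>0$ and $a\in\A(V)$. There are $\tilde p\in\A_0$, $\tilde G\in\A$ and $\tilde a\in\A(V)$ such that:
\begin{enumerate}
\item there is an approximate solution for $\|\cdot\|_{I_{\tilde p}^\circ,R'}$;
\item $\tilde G[\tilde p]=\tilde p$ and $\tilde a[\tilde p]=a[p]$;
\item $\|\tilde G-G\|_R+\|\tilde a-a\|_R+|\tilde p-p|_{U_n}<\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider first one modification $p_N$ as in Lemma~\ref{lem:barrier}. By part (2) of that lemma, there are $d_N\in\A$ with $d_N[p_N]=p_N-p$ and $\|d_N\|_R\to0$. Put
\[
a_N=a\sub{x_w-Jd_N},\qquad G_N=G\sub{x_w-Jd_N}+d_N .
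\]
Associativity gives $a_N[p_N]=a[p]$ and $G_N[p_N]=G[p]+p_N-p=p_N$. By \eqref{eq:sub}, $\|a_N-a\|_R\to0$ and $\|G_N-G\|_R\to0$. So one modification preserves the identities in (2), and its contribution to (3) is arbitrarily small.

The set $K=K(p,R)\cup U_n$ is hereditary, and Lemma~\ref{lem:glue} gives an approximate solution for $|\cdot|_K$. Let $\psi_1,\ldots,\psi_r$ be supplied by Theorem~\ref{th:finite}. Starting from $p^{(0)}=p$, obtain $p^{(j)}$ from $p^{(j-1)}$ by the modification with $\psi=\psi_j$. By Lemma~\ref{lem:barrier}(1), used at both radii, $N$ can be taken so large at step $j$ that
\begin{align*}
&\Real\psi_l<0\ \text{ on }K(p^{(j)},R)&&\text{for all }l,\\
&\Real\psi_l<1\ \text{ on }K(p^{(j)},R')&&\text{for }l\le j,
\end{align*}
and that the step contributes less than $\delta/r$ to (3). The first line is the hypothesis needed for the next step. For $\tilde p=p^{(r)}$, the second line gives (1).
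\end{proof}

\section{Reduction to a Single Feedback Loop}\label{sec:main}

The main result of the paper is obtained by iterating Theorem~\ref{th:step} over an increasing sequence of radii.

\begin{theorem}\label{th:main}
Let $(g,h)$ be a network with loop signal in an arbitrary Banach space $B$. There are globally convergent series $G\in S_\infty(X\cup\{x_w\};\re)$ and $H\in S_\infty(X\cup\{x_w\};B)$, where $x_w$ is a scalar letter, with the following properties.
\begin{enumerate}
\item For every $T>0$ and $u\in L_\infty^m[0,T]$, the equation $v=F_g[u,v]$ has a solution on $[0,T]$ if and only if $w=F_G[u,w]$ does. In that case $v=F_H[u,w]$.
\item The formal solutions satisfy $\phi_g=H[\phi_G]$.
\end{enumerate}
In particular, the single loop $(G,h[H])$ has the same generating series as the network, and the same interval of existence and output for every essentially bounded input.
\end{theorem}

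\begin{proof}
Let $L=\|g\|_1+1$ and $R_0=1/L$. By \eqref{eq:sub}, the iterates of $\phi\mapsto g[\phi]$ starting at zero have norm $\|\cdot\|_{R_0}$ less than $L$, and their successive differences decay factorially. They form an approximate solution for $\|\cdot\|_{R_0}$. Put $R_n=R_0+n$.

Series $p_n\in\A_0$, $G_n\in\A$, $H_n\in\A(B)$ and numbers $L_n\ge1$ will be constructed so that, with $\phi_n=H_n[p_n]$:
\begin{itemize}
\item[(a)] $G_n[p_n]=p_n$, and there is an approximate solution for $\|\cdot\|_{I_{p_n}^\circ,R_n}$;
\item[(b)] $\|\phi_n\|_{I_{p_n},R_n}<L_n$ and $\|\rho(\phi_n)\|_{I_{p_n},R_n}<\varepsilon(L_n,R_n,2^{-n})$;
\item[(c)] each of $\|G_{n+1}-G_n\|_{R_n}$, $\|H_{n+1}-H_n\|_{R_n}$ and $|p_{n+1}-p_n|_{U_{n+1}}$ is less than $2^{1-n}$.
\end{itemize}
For $n=0$, take $p_0=G_0=0$ and $L_0=L$, and let $H_0$ be a sufficiently late iterate.

Assume (a) and (b) for some $n$. Choose $a_n,r_n\in\A(B)$ with $a_n[p_n]=\phi_n$ and $r_n[p_n]=\rho(\phi_n)$ whose norms $\|\cdot\|_{R_n}$ satisfy the strict bounds in (b). Apply Theorem~\ref{th:step} with radii $R_n$ and $R_{n+1}$, the set $U_{n+1}$, and the series $(H_n,a_n,r_n)$. Take $\delta<2^{-n}$ so small that the strict bounds survive. This produces $p_{n+1}$ and $G_{n+1}$ satisfying (a), and a series $\tilde H_n$ with
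\[
\tilde H_n[p_{n+1}]=\phi_n,\qquad\|\tilde H_n-H_n\|_{R_n}<2^{-n}.
\]
In addition, the bounds (b) for $\phi_n$ remain true with $I_{p_{n+1}}$ in place of $I_{p_n}$.

Let $(\tilde\phi_i)$ be an approximate solution for $\|\cdot\|_{I_{p_{n+1}}^\circ,R_{n+1}}$, and let $L_{n+1}\ge1$ be a strict bound for it. It is also an approximate solution for the smaller seminorms $\|\cdot\|_{I_{p_{n+1}},R_{n+1}}$ and $\|\cdot\|_{I_{p_{n+1}},R_n}$. For large $i$, the series $\phi_{n+1}=\tilde\phi_i$ satisfies (b) with index $n+1$, and Lemma~\ref{lem:picard}(2) gives
\[
\|\phi_{n+1}-\phi_n\|_{I_{p_{n+1}},R_n}<2^{-n}.
\]
Choose $b$ with $b[p_{n+1}]=\phi_{n+1}-\phi_n$ and $\|b\|_{R_n}<2^{-n}$, and put $H_{n+1}=\tilde H_n+b$. Then (c) holds, which completes the induction.

By (c), $G_n\to G$ in $\A$ and $H_n\to H$ in $\A(B)$. By (b), $r_n\to0$ in $\A(B)$.

To prove (1), fix $u\in L_\infty^m[0,T]$, and put $w_n=F_{p_n}[u]$ and $v_n=F_{\phi_n}[u]$. Then
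\begin{gather*}
w_n=F_{G_n}[u,w_n],\qquad v_n=F_{H_n}[u,w_n],\\
F_g[u,v_n]-v_n=F_{r_n}[u,w_n].
\end{gather*}
If $w_n$ converges uniformly on $[0,T]$, then \eqref{eq:signals} permits passage to the limit. The limit $w$ solves $w=F_G[u,w]$, and $F_H[u,w]$ solves the network equation. By uniqueness of solutions, it remains to show that $w_n$ converges whenever either equation has a solution on $[0,T]$.

If the network has a solution, then $\chi_{t,u}\in U_n$ for all $t\le T$ and all large $n$. Convergence then follows from (c). If the scalar equation has a solution $w$, let $M\ge1$ bound the $|u_i|$ and $|w|+1$. For large $n$, up to the first time at which $|w_n-w|=1$,
\[
|w_n(t)-w(t)|\le\|G_n-G\|_{MT}+\|G\|_{MT}'\int_0^t|w_n-w|\,ds .
\]
By Gronwall's inequality, there is no such time for large $n$, and $w_n\to w$ uniformly.

To prove (2), note that $p_n=\phi_{G_n}\to\phi_G$ coefficientwise. Hence $\phi_n\to H[\phi_G]$ and $\rho(\phi_n)=r_n[p_n]\to0$ coefficientwise. Thus $H[\phi_G]$ is the formal fixed point $\phi_g$.
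\end{proof}

\section{Application to Additive Static Output Feedback}\label{sec:static}

A single loop is a special case of the configuration in \cite{VG}. Take the plant $\tilde c=(h[H],G)$, which has $m+1$ inputs and $\ell+1$ outputs, and the static map with generating series $d_1=(0,\ldots,0,\tilde x_{\ell+1})$. Setting the last external input to zero removes the words that contain $x_w$. This gives the following description of the series that feedback generates from $S_\infty$.

\begin{corollary}\label{cor:class}
For a series $e$ over $X$ with coefficients in $\re^\ell$, the following are equivalent:
\begin{enumerate}
\item $e$ is the generating series of a finite interconnection;
\item $e$ is the generating series of a network over some Banach space;
\item $e$ consists of the first $\ell$ components of $\tilde c\,\hat{@}\,d_1$, restricted to words over $X$, for some $\tilde c\in S_\infty(X\cup\{x_w\};\re^{\ell+1})$.
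\end{enumerate}
The series in (3) are therefore closed under the parallel, product, cascade and dynamic feedback connections, and under Wiener-Fliess composition and additive static feedback with entire maps.
\end{corollary}

\begin{proof}
The implications (3)$\Rightarrow$(1)$\Rightarrow$(2) hold by definition, and (2)$\Rightarrow$(3) is Theorem~\ref{th:main}. Each of the listed connections, applied to single loops, gives a finite interconnection.
\end{proof}

The global convergence results of \cite{VG} do not cover static maps that are real analytic but not entire. The next corollary includes such maps when an extra integration separates them from the input.

\begin{corollary}\label{cor:analytic}
Each of the following systems has the same interval of existence and the same output as some single loop, for every essentially bounded input.
\begin{enumerate}
\item The closed loop $y=F_c[u+f(y)]$, where $f:\re^\ell\to\re^m$ is real analytic, $c\in S_\infty(X;\re^\ell)$, and no word in the support of $c$ begins with one of $x_1,\ldots,x_m$.
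\item Any real analytic system $\dot\xi=f_0(\xi)+\sum_{i=1}^mf_i(\xi)\mu_i$, $y=\gamma(\xi)$, on $\re^n$ with a fixed initial state, driven through integrators $\dot\mu=u$, $\mu(0)=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Finitely many real analytic functions on a real Euclidean space extend to a conjugation invariant Stein neighborhood $\Omega$ \cite{Cartan}. There is a proper holomorphic embedding $\iota:\Omega\to\C^N$, and every holomorphic function on $\Omega$ has the form $A\circ\iota$ with $A$ entire \cite{Forstneric}. Replacing each component of $\iota$ by the holomorphic extensions of its real and imaginary parts makes $\iota$ real at real points. By symmetrization, $A$ can then be taken real whenever the given function is real. So the embedding and the extensions can be used as real static maps.

In case (2), choose real entire maps with $A_i\circ\iota=(d\iota)f_i$ and $A\circ\iota=\gamma$. Then $\zeta=\iota(\xi)$ satisfies $\dot\zeta=A_0(\zeta)+\sum_iA_i(\zeta)\mu_i$ and $y=A(\zeta)$. This is a network with loop signal $\dot\zeta$. Its interval of existence is that of $\xi$ because $\iota$ is proper.

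In case (1), put $v=f(y)$. The hypothesis on $c$ gives $\dot y=F_{Dc}[u+v]$. Choose $A\circ\iota=f$ and $A_0\circ\iota=d\iota$. The equations
\[
v=A(\zeta),\qquad\dot\zeta=A_0(\zeta)F_{Dc}[u+v],\qquad\zeta(0)=\iota((c,\emptyset))
\]
form a network with loop signal $(v,\dot\zeta)$. By uniqueness for ordinary differential equations, its solutions satisfy $\zeta=\iota(F_c[u+v])$. They therefore correspond exactly to the solutions of the closed loop. Theorem~\ref{th:main} applies in both cases.
\end{proof}

In special cases the single loop can be written down explicitly.

\begin{example}
Consider the two loops $\dot y_i=y_i^2+u_i$, $y_i(0)=0$, for $i=1,2$. The bilinear systems $\dot a_i=u_ib_i$, $\dot b_i=-a_i$, with $a_i(0)=0$ and $b_i(0)=1$, are globally convergent, and $y_i=a_i/b_i$. Put $\omega=1+\int_0^tw\,ds$ and close the single loop
\[
w=\omega^2(a_1b_2+a_2b_1).
\]
Then $\omega=1/(b_1b_2)$, so $y_1=a_1b_2\omega$ and $y_2=a_2b_1\omega$. This construction uses the fact that the singularities in complex time are poles. It fails when $y_i^2$ is replaced by $y_i^3$, where branch points appear, but Theorem~\ref{th:main} still applies.
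\end{example}

The next example has infinitely many loops.

\begin{example}
Let $B=\ell^\infty(\mathbb{Z})$ and fix $b,\xi(0)\in B$. The lattice system
\[
\dot\xi_j=\xi_{j+1}-2\xi_j+\xi_{j-1}-\xi_j^3+b_ju,\qquad j\in\mathbb{Z},
\]
is a network with loop signal $v=\dot\xi-bu$ and a finitely supported series $g$. Its solutions exist for all time, since $\frac{d}{dt}|\xi_j|\le4|\xi|+|b||u|$. By Theorem~\ref{th:main}, there is one scalar loop $w=F_G[u,w]$, solvable for all time and all locally bounded inputs, such that the entire state $\xi$ is a globally convergent Fliess operator of $(u,w)$.
\end{example}

The class in Corollary~\ref{cor:class} is larger than $S_\infty$ by the counterexample in \cite{TG,VG}. The last example shows that it does not contain every locally convergent series, and that the hypothesis on the support of $c$ in Corollary~\ref{cor:analytic}(1) cannot be dropped.

\begin{example}
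For any network, every word in the support of $\phi_g-g[0]$ contains $x_0$. Hence $h[\phi_g]$ agrees with the globally convergent series $h[g[0]]$ on all words containing $x_0$ at most once. Now consider $\dot y=u+f(y)$, $y(0)=0$, with $f(y)=1/(1+y^2)$. The coefficient of the word consisting of $x_0$ followed by $n$ copies of $x_1$ is $f^{(n)}(0)$, which has modulus $n!$ for even $n$. This locally convergent series is therefore not the generating series of any network.
\end{example}

\section{Conclusions}

Every network with a globally convergent loop operator and output map, whether its loop signal is finite or infinite dimensional, was shown to be equivalent to one scalar unity feedback loop around a plant in $S_\infty$. The equivalence preserves the generating series and, for essentially bounded inputs, the output and the interval of existence. The series that additive feedback produces from $S_\infty$ are therefore exactly those given by one application of the Wiener-Fliess feedback product with a single unity gain. The construction uses compactness and gives no rate of decay for the coefficients of the plant. It does not decide when the plant can be chosen with Gevrey order less than one or with a finite dimensional realization.

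\end{document}
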